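\documentclass[a4paper, 12pt]{article}

\usepackage[margin = 2.5cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[title]{appendix}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\tb}{\bar{t}_{\mathrm{eq}}}

\title{A Short Proof of the Optimality Theorem for Self-Learning Threshold-Based Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting introduced a policy that learns a threshold for dispatching tasks to $n$ infinite-server pools, under Poisson arrivals and exponential service times. Their main optimality theorem assumes a noninteger load $\lambda$ per pool, a control parameter above $\lambda / \lceil \lambda \rceil$, and initial states whose limit has finite mass and triggers no immediate update. It says that, as $n \to \infty$, the threshold settles at $\lfloor \lambda \rfloor$ by an explicit time and the load becomes balanced exponentially fast. We derive this theorem from two scalar inequalities that hold regardless of the dispatching rule, without a fluid limit or a compactness argument. We also make one small correction: the claim about the threshold at the exact instant of the time bound can fail for two families of initial conditions, and we prove it for all others.
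\end{abstract}

\section{Introduction}
\label{sec: introduction}

Consider $n$ server pools fed by one dispatcher. Tasks arrive as a Poisson process of rate $n\lambda$, and each stays in its pool for an exponential time of mean one, however crowded the pool is. Crowding lowers the quality of service, so the dispatcher would like nearly all pools to hold $\lfloor \lambda \rfloor$ or $\lceil \lambda \rceil$ tasks. A threshold rule achieves this when its threshold is $\lfloor \lambda \rfloor$. As $\lambda$ may be unknown, Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting \cite{source} let the threshold move up and down according to a learning scheme with a parameter $\alpha \in (0, 1)$.

Their main optimality result is \cite[Corollary 3]{source}. It assumes that $\lambda \notin \N$, that $\alpha > \lambda / \lceil \lambda \rceil$ and that the initial states converge as in \eqref{eq: initial} below. It provides an explicit time $\tb$ such that, almost surely and on every interval $[\tb, T]$, three things happen as $n \to \infty$. The threshold equals $\lfloor \lambda \rfloor$, the fraction of pools with fewer than $\lfloor \lambda \rfloor$ tasks vanishes, and the other occupancy fractions are asymptotically within $c\e^{-(t - \tb)}$ of their balanced values.

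Most of the work in \cite{source} goes into a joint fluid limit for the occupancy and the threshold, which follows the system through all its threshold updates. We show that the updates need not be followed at all. It is enough to count the tasks in the system, with the count in each pool capped at a level $k$. This \emph{truncated mass} is bounded above by the mass of an infinite-server queue, and it is bounded below in the same way while arrivals join pools with fewer than $k$ tasks. The upper bound pushes the threshold down to at most $\lfloor \lambda \rfloor$. The lower bound then fills the pools and pushes the threshold up to $\lfloor \lambda \rfloor$. The gap between the two bounds is the exponential error term.

\subsection{Main contributions}

All the results below assume \eqref{eq: initial}, as in \cite{source}, and concern bounded time intervals.
\begin{itemize}
	\item For $\lambda \notin \N$ and $\alpha > \lambda / \lceil \lambda \rceil$, Theorem \ref{the: main} proves the three conclusions above after a time $t_* \leq \tb$, with an explicit constant $c$. The only probabilistic ingredient is the law of large numbers for counting processes, whose short proof is included.

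	\item Under the same hypotheses, the conclusions about the occupancy hold on the closed interval $[\tb, T]$. So does the conclusion about the threshold, except for two families of initial conditions (Proposition \ref{prop: endpoint}). For these families the instant $\tb$ must be excluded, since the statement in \cite{source} can fail there (Examples \ref{ex: empty} and \ref{ex: light}).

	\item For arbitrary $\lambda > 0$ and $\alpha \in (0, 1)$, the same two bounds show that the threshold settles along subsequences, at a value between $\lambda - 1$ and $\lambda / \alpha$ (Theorem \ref{the: general}). This is what \cite[Theorems 5 and 6, Proposition 6]{source} say about settling in the stochastic systems.
\end{itemize}
The fluid equations and diffusion limits of \cite{source} are neither used nor reproved.

\subsection{Related work}

Load balancing in large systems is surveyed in \cite{survey}, and the fluid and diffusion limits of Join the Shortest Queue for infinite-server pools are derived in \cite{jsq}.

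The proof in \cite{source} has five stages. The occupancy paths are shown to be relatively compact by the method of Bramson \cite{bramson}. The derivatives of their limits are identified in three routing regimes. An induction over auxiliary systems with finitely many updates gives convergence of the update times. Accumulation of these times is then ruled out. Finally, the resulting infinite system of differential equations is analyzed. Our proof replaces the first four stages by Proposition \ref{prop: bounds}, whose proof does not involve the policy.

The closest later work is by Goldsztajn, Borst and van Leeuwaarden \cite{learning}, extended to heterogeneous pools in \cite{utility}. The idea of studying the threshold of the finite systems, without identifying a fluid limit, is due to \cite{learning}. For the present learning scheme, that paper lets $\alpha$ tend to one with $n$, assumes uniformly bounded initial pools and allows time-varying loads; we do not address that setting. Its proof still establishes relative compactness of the infinite-dimensional paths, and then bounds tail masses along convergent subsequences. Neither step is needed here: our estimates are uniform over time intervals for each large $n$, and the tails are obtained by subtraction.

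Several ingredients are borrowed. The plan of first capping the threshold and then filling the lowest $\lfloor \lambda \rfloor$ levels comes from \cite[Proposition 7]{source}, where the fluid version of the mass truncated at $\lfloor \lambda \rfloor$ appears. The case distinction in Theorem \ref{the: general} is that of \cite[Theorem 6]{source}, and the invariant behind Lemma \ref{lem: policy} is observed in both \cite{source} and \cite{learning}. The exponential martingale estimate is standard; see \cite{darling}. Restarting an estimate at the last visit to a barrier is the usual device for reflected processes.

\subsection{Outline of the paper}

Section \ref{sec: model} recalls the model. Section \ref{sec: mass} proves the two bounds on truncated masses. Section \ref{sec: learning} applies them to the learning scheme, and the proof of Theorem \ref{the: main} ends in Section \ref{sub: time}. Appendix \ref{app: proofs} contains the martingale estimate and the proof of Proposition \ref{prop: endpoint}.

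\section{Model and threshold policy}
\label{sec: model}

Fix $\lambda > 0$ and write $m \defeq \lfloor \lambda \rfloor$. In the system with $n$ pools, let $X_n(t, j) < \infty$ be the number of tasks in pool $j$ at time $t$, and let $q_n(t, i)$ be the fraction of pools holding $i$ or more tasks. Paths are right-continuous, and we sometimes omit the time argument. The balanced state $q^*$ is given by
\[
	q^*(i) \defeq 1 \ \text{ for } i \leq m, \qquad q^*(m + 1) \defeq \lambda - m, \qquad q^*(i) \defeq 0 \ \text{ for } i > m + 1.
\]

\subsection{Dispatching rule and learning scheme}

The dispatcher keeps a threshold $\ell_n(t) \in \N = \{0, 1, \dots\}$. An arriving task joins a uniformly chosen pool from the first nonempty class in the following list: the pools with fewer than $\ell_n$ tasks, the pools with exactly $\ell_n$ tasks, all pools. The threshold is then updated according to the state that the task found on arrival.
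\begin{itemize}
	\item It is raised by one if $q_n(\ell_n + 1) \geq 1 - 1/n$.
	\item It is lowered by one if $q_n(\ell_n) \leq \alpha$.
\end{itemize}
It changes in no other way. We only consider $n \geq 2 / (1 - \alpha)$, for which the two conditions exclude each other.

\subsection{Initial conditions and conventions}

The systems may be placed on a common probability space in any manner.\footnote{The construction in \cite{source} records only $(q_n, \ell_n)$. One obtains $X_n$ on an extension of that space by attributing each jump to a uniformly chosen pool with the appropriate number of tasks.} As in \cite{source}, we assume throughout that there are possibly random $q_0$ and $\ell_0 \in \N$ such that, almost surely,
\begin{equation}
	\label{eq: initial}
	\begin{gathered}
		\ell_n(0) \to \ell_0, \qquad q_n(0, i) \to q_0(i) \quad \text{for all } i, \\
		u(0) \defeq \sum_{i \geq 1} q_0(i) < \infty, \qquad q_0(\ell_0) > \alpha, \qquad q_0(\ell_0 + 1) < 1.
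	\end{gathered}
\end{equation}
The initial number of tasks per pool is not assumed to be bounded, even on average. We set
\[
	u(t) \defeq \lambda + [u(0) - \lambda]\e^{-t} \qquad \text{and} \qquad w_0 \defeq \sum_{i = 1}^m q_0(i).
\]

Two conventions will be used. First, $o(1)$ denotes a term that vanishes as $n \to \infty$, \emph{uniformly in the times $s$ and $t$} over any bounded interval, with all other parameters fixed. Second, a property holds \emph{from time $a$ on} if, for every $T \geq a$, it holds throughout $[a, T]$ for all sufficiently large $n$.

\section{Truncated mass processes}
\label{sec: mass}

For $k \in \N$, the mass truncated at level $k$ is
\[
	w_n(t, k) \defeq \sum_{i = 1}^k q_n(t, i) = \frac{1}{n}\sum_{j = 1}^n \min\{X_n(t, j), k\} \leq k.
\]
Let $\pi_n(t, k)$ be the probability that a task, if it found the system in its state at time $t$, would join a pool with fewer than $k$ tasks. We bound $w_n(k)$ using the following form of the law of large numbers, which is proved in Appendix \ref{app: proofs}.

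\begin{lemma}
	\label{lem: lln}
	For each $n$, let $x_n \geq 0$ be a pure jump process that moves by $1/n$ with intensity $nb_n(t)$ and by $-1/n$ with intensity $nd_n(t)$. Suppose that $b_n \leq \lambda$ and that $\sup_n x_n(0) < \infty$ almost surely. Then, almost surely, for each $\mu \geq 0$ and all $s \leq t$,
	\[
		x_n(t) = x_n(s)\e^{-\mu(t - s)} + \int_s^t \left[b_n(r) - d_n(r) + \mu x_n(r)\right]\e^{-\mu(t - r)}dr + o(1).
	\]
\end{lemma}

We apply the lemma to countably many sequences of processes. Fix an outcome for which all these conclusions and \eqref{eq: initial} hold; the proofs below are deterministic. Taking $\mu = 0$ and the normalized arrival count as $x_n$, we see that the number of arrivals in any fixed interval of positive length tends to infinity.

\begin{proposition}
	\label{prop: bounds}
	For each $k \in \N$ and all $s \leq t$,
	\begin{align}
		&kq_n(t, k) \leq w_n(t, k) \leq u(t) + o(1), \label{eq: upper} \\
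		&w_n(t, k) \geq w_n(s, k)\e^{-(t - s)} + \lambda\int_s^t \pi_n(r, k)\e^{-(t - r)}dr - o(1). \label{eq: lower}
	\end{align}
\end{proposition}

\begin{proof}
	The process $w_n(k)$ goes up when a task joins a pool with fewer than $k$ tasks, and goes down when a task leaves a pool with at most $k$ tasks. Thus $b_n = \lambda\pi_n(k)$ and $d_n \leq w_n(k)$, and Lemma \ref{lem: lln} with $\mu = 1$ gives \eqref{eq: lower}.

	The first inequality in \eqref{eq: upper} holds because $q_n(t, i)$ is nonincreasing in $i$. For the second, fix $K \in \N$ and let $nz_n(t)$ be the number of tasks in those pools that started with at most $K$ tasks. For this process $d_n = z_n$ and $z_n(0) \leq w_n(0, K) \leq u(0) + o(1)$. Lemma \ref{lem: lln} with $\mu = 1$ gives $z_n(t) \leq u(t) + o(1)$. The other pools contribute at most $kq_n(0, K + 1)$ to $w_n(t, k)$, so
	\[
		w_n(t, k) \leq u(t) + kq_0(K + 1) + o(1).
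	\]
	Now let $K \to \infty$ and use that $q_0$ is summable.
\end{proof}

\section{Learning the optimal threshold}
\label{sec: learning}

In Section \ref{sub: load} we show that the load becomes balanced as long as the threshold stays at or below $m$, however it moves. In Section \ref{sub: time} we deduce the optimality theorem. Section \ref{sub: endpoint} examines the instant $\tb$, and Section \ref{sub: general} removes the conditions on $\lambda$ and $\alpha$ at the price of a weaker conclusion.

\subsection{Distribution of the load}
\label{sub: load}

We begin with the facts about the policy that make \eqref{eq: lower} useful.

\begin{lemma}
	\label{lem: policy}
	The following properties hold from time zero on.
	\begin{enumerate}
		\item[(a)] We have $\pi_n(k) = 1$ if $\ell_n < k$, and also if $\ell_n = k$ and $w_n(k) < k$.
		\item[(b)] We have $\ell_n < K$, for any fixed integer $K > \max\{\ell_0, u(0), \lambda\}$.
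	\end{enumerate}
\end{lemma}

\begin{proof}
	We claim that some pool always has at most $\ell_n$ tasks. By \eqref{eq: initial}, this is true at time zero for large $n$. It is preserved by departures, and by arrivals that raise the threshold. An arrival that leaves the threshold at $\ell$ finds at least two pools with at most $\ell$ tasks. An arrival that lowers it to $\ell$ finds at least $(1 - \alpha)n \geq 2$ such pools. Only one pool receives the task, so the claim follows.

	Hence every task joins a pool with at most $\ell_n$ tasks, which gives the first case of (a). In the second case some pool has fewer than $\ell_n = k$ tasks, and such pools have priority. For (b), raising the threshold to $K$ requires $q_n(K) \geq 1 - 1/n$. This is excluded by \eqref{eq: upper}, as $u \leq \max\{u(0), \lambda\} < K$.
\end{proof}

\begin{proposition}
	\label{prop: load}
	Suppose that $\ell_n \leq m$ from time $a$ on. Then, for each $i \in \N$ and all $t \geq 0$,
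	\begin{align}
		&w_n(t, m) \geq \min\left\{m,\ \lambda - (\lambda\e^a - w_0)\e^{-t}\right\} - o(1), \label{eq: fill} \\
		&|q_n(t, i) - q^*(i)| \leq \max\{\lambda, u(a)\}\e^{a - t} + o(1). \label{eq: balance}
	\end{align}
\end{proposition}

\begin{proof}
	By Lemma \ref{lem: policy}, from time $a$ on,
	\begin{equation}
		\label{eq: routing}
		\pi_n(m + 1) = 1, \qquad \text{and} \qquad \pi_n(m) = 1 \ \text{ unless } \ w_n(m) = m.
	\end{equation}
	If $t < a$, or if $w_n(m)$ does not visit $m$ during $[a, t]$, then \eqref{eq: lower} with $s = 0$ gives
	\[
		w_n(t, m) \geq w_0\e^{-t} + \lambda(1 - \e^{a - t}) - o(1).
	\]
	Otherwise let $s \defeq \sup\{r \in [a, t] : w_n(r, m) = m\}$. Then $w_n(s, m) \geq m - 1/n$ and $\pi_n(m) = 1$ on $(s, t)$. Since the error in \eqref{eq: lower} is uniform in $s$, and $\lambda \geq m$,
	\[
		w_n(t, m) \geq m\e^{s - t} + \lambda(1 - \e^{s - t}) - o(1) \geq m - o(1).
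	\]
	This proves \eqref{eq: fill}. We now have
	\begin{align*}
		m - \lambda\e^{a - t} - o(1) &\leq w_n(t, m) \leq m, \\
		\lambda - \lambda\e^{a - t} - o(1) &\leq w_n(t, k) \leq \lambda - \lambda\e^{a - t} + u(a)\e^{a - t} + o(1) \quad \text{for } k > m.
	\end{align*}
	In the second line, the lower bound is \eqref{eq: lower} with $s = 0$ combined with \eqref{eq: routing}, and the upper bound is \eqref{eq: upper}. These lines imply \eqref{eq: balance}, because $0 \leq 1 - q_n(i) \leq m - w_n(m)$ for $i \leq m$, and $q_n(i) = w_n(i) - w_n(i - 1)$ for $i > m$.
\end{proof}

\begin{remark}
	The policy enters this proof only through \eqref{eq: routing}. If $u(a) < m + 1$, then \eqref{eq: upper} gives $q_n(m + 1) < 1$ from time $a$ on, so \eqref{eq: routing} also holds when the threshold is frozen at $m$. Thus \eqref{eq: balance} holds for that static policy as well, for every $\lambda > 0$; compare \cite[Theorem 2]{source}.
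\end{remark}

\subsection{Convergence time}
\label{sub: time}

In this section and the next we assume that
\begin{equation}
	\label{eq: condition}
	\lambda \notin \N \qquad \text{and} \qquad \lambda < \alpha(m + 1).
\end{equation}
Let $s_0$ be the first time at which $u \leq \alpha(m + 1)$. Explicitly,
\[
	s_0 = 0 \ \text{ if } u(0) \leq \alpha(m + 1), \qquad s_0 = \log\frac{u(0) - \lambda}{\alpha(m + 1) - \lambda} \ \text{ otherwise}.
\]
The time bound of \cite{source} and the one that comes out of our proof are, respectively,
\[
	\tb \defeq s_0 + \log\frac{\lambda}{\lambda - m} \qquad \text{and} \qquad t_* \defeq \log\frac{\lambda\e^{s_0} - w_0}{\lambda - m}.
\]
Since $0 \leq w_0 \leq m$, we have $s_0 \leq t_* \leq \tb$. Moreover, $t_* < \tb$ whenever $w_0 > 0$.

\begin{theorem}
	\label{the: main}
	Assume \eqref{eq: initial} and \eqref{eq: condition}, and let $c \defeq \alpha(m + 1)(\lambda - m) / \lambda$. Almost surely, for all $T \geq b > t_*$,
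	\begin{subequations}
		\begin{align}
			&\lim_{n \to \infty} \sup_{t \in [b, T]} |\ell_n(t) - m| = 0, \label{eq: main threshold} \\
			&\lim_{n \to \infty} \sup_{t \in [t_*, T]} |q_n(t, i) - q^*(i)| = 0 \quad \text{for all } i \leq m, \label{eq: main low} \\
			&\limsup_{n \to \infty} \sup_{t \in [0, T]} |q_n(t, i) - q^*(i)|\e^{t - \tb} \leq c \quad \text{for all } i \in \N. \label{eq: main high}
		\end{align}
	\end{subequations}
\end{theorem}

\begin{proof}
	\emph{Step 1: the threshold comes down.} For any $a > a' \geq 0$,
	\begin{equation}
		\label{eq: descent}
		q_n(m + 1) < \alpha \text{ from time } a' \text{ on} \quad \Longrightarrow \quad \ell_n \leq m \text{ from time } a \text{ on}.
	\end{equation}
	Indeed, while $q_n(m + 1) < \alpha$, every arrival lowers a threshold that exceeds $m$, and no arrival raises a threshold that equals $m$. The values $\ell_n(a')$ are bounded by Lemma \ref{lem: policy}, whereas the number of arrivals in $(a', a]$ tends to infinity. By \eqref{eq: upper}, the premise of \eqref{eq: descent} holds for every $a' > s_0$. Hence its conclusion holds for every $a > s_0$.

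	\emph{Step 2: the load becomes balanced.} Proposition \ref{prop: load} now applies for every $a > s_0$. Its bounds are continuous in $a$, uniformly in $t \geq 0$, so they also hold for $a = s_0$. The minimum in \eqref{eq: fill} then equals $m$ for $t \geq t_*$, which gives \eqref{eq: main low}. Also, \eqref{eq: balance} gives \eqref{eq: main high}, because $\max\{\lambda, u(s_0)\} \leq \alpha(m + 1)$ and $\e^{s_0 - \tb} = (\lambda - m) / \lambda$.

	\emph{Step 3: the threshold goes up.} Fix $a \in (t_*, b)$. From time $a$ on we have $\ell_n \leq m$ and $q_n(\ell_n) \geq q_n(m) > \alpha$, so the threshold is nondecreasing. It is therefore enough to show that $\ell_n(b) = m$ for large $n$. If $\ell_n(b) < m$, then $\ell_n < m$ on all of $[a, b]$, so $\pi_n(m) = 1$ there by Lemma \ref{lem: policy}. In that case \eqref{eq: lower} and \eqref{eq: main low} yield
	\[
		m \geq w_n(b, m) \geq m\e^{a - b} + \lambda(1 - \e^{a - b}) - o(1).
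	\]
	As $\lambda > m$, this is impossible for large $n$, and \eqref{eq: main threshold} follows.
\end{proof}

\subsection{The threshold at the time bound}
\label{sub: endpoint}

In \cite[Corollary 3]{source} all three suprema are taken over $[\tb, T]$. Theorem \ref{the: main} contains the second and third of those statements, and it contains the first whenever $t_* < \tb$. The next proposition, proved in Appendix \ref{app: proofs}, completes the comparison.

\begin{proposition}
	\label{prop: endpoint}
	Assume \eqref{eq: initial} and \eqref{eq: condition}. Almost surely, \eqref{eq: main threshold} also holds with $b = \tb$, unless
	\begin{enumerate}
		\item[(i)] $\lambda > 1$ and $u(0) = 0$, or
		\item[(ii)] $\lambda < 1$, $\ell_0 = 1$ and $q_0(2) = 0$.
	\end{enumerate}
\end{proposition}

The exceptions cannot be removed. For every $(q_0, \ell_0)$ as in (i) or (ii), we give initial states that satisfy \eqref{eq: initial} and
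\begin{equation}
	\label{eq: failure}
	\liminf_{n \to \infty} P\left(\ell_n(\tb) \neq m\right) \geq \frac{1}{2}.
\end{equation}

For this purpose only, we use the central limit theorem for the total number of tasks $Z_n$, which is an $M/M/\infty$ queue; see \cite[Chapter 11]{ethier} or \cite[Chapter 6]{robert}. It states that if $Z_n(0) = nu(0) + o(\sqrt{n})$ is deterministic, then $(Z_n - nu) / \sqrt{n}$ converges weakly in the Skorohod space to the continuous Gaussian process
\[
	G(t) = \int_0^t \e^{-(t - r)}\sqrt{\lambda + u(r)}\,dW(r),
\]
where $W$ is a standard Wiener process. Consequently, if $u$ is strictly increasing and $\tb > 0$, then for each constant $C \geq 0$,
\begin{equation}
	\label{eq: clt}
	\liminf_{n \to \infty} P\left(Z_n(t) < nu(\tb) - C \text{ for all } t \leq \tb\right) \geq P\left(G(\tb) < 0\right) = \frac{1}{2}.
\end{equation}
To see this, realize the convergence almost surely. If $G(\tb) < 0$, then $G$ is negative on some interval $[\tb - \eta, \tb]$, and before that interval $u$ is bounded away from $u(\tb)$. The symmetric statement holds if $u$ is strictly decreasing.

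\begin{example}[Empty system]
	\label{ex: empty}
	In case (i), start every system empty with threshold zero. Then $u$ is strictly increasing and $u(\tb) = m$. The threshold can reach $m$ only after $n - 1$ pools hold $m$ or more tasks, which requires $Z_n \geq nm - m$. Thus \eqref{eq: clt} gives \eqref{eq: failure}.
\end{example}

\begin{example}[Light load]
	\label{ex: light}
	In case (ii) we have $\lambda < \alpha < u(0) \leq 1$, so $u$ is strictly decreasing and $u(\tb) = \alpha$. For large $n$, start with threshold one, with one task in each of $\lfloor nu(0) - n^{1/4} \rfloor$ pools and the other pools empty. Until $Z_n$ leaves $(\alpha n, n)$, no pool has two tasks and the threshold stays at one. Up to that time $(\alpha / \lambda)^{Z_n}$ is a supermartingale, so the probability of leaving through $n$ is at most $(\lambda / \alpha)^{n^{1/4}} \to 0$. The symmetric form of \eqref{eq: clt} now gives \eqref{eq: failure}.
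\end{example}

\subsection{Convergence of the threshold for general parameters}
\label{sub: general}

Without \eqref{eq: condition} the threshold need not settle at $m$, but our estimates still apply. Subsequences appear below only to select integer values of the threshold.

\begin{theorem}
	\label{the: general}
	Assume \eqref{eq: initial}, and let $\lambda > 0$ and $\alpha \in (0, 1)$ be arbitrary. Almost surely, every subsequence of the systems has a further subsequence along which $\ell_n = \ell_\eq$ from time $t_\eq$ on, for some $t_\eq \geq 0$ and some $\ell_\eq \in \N$ with $\lambda - 1 \leq \ell_\eq \leq \lambda / \alpha$.
\end{theorem}

\begin{proof}
	By Lemma \ref{lem: policy} and a diagonal argument, we may pass to a subsequence along which, for each $j \in \N$, the value $\ell_n(j)$ is eventually a constant $l_j < K$. Choose $a \in \N$ with $u(a) < m + 1$. By \eqref{eq: upper}, from time $a$ on no threshold equal to or above $m$ is raised.

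	If $l_j > m$ for all $j \geq a$, then from time $a$ on the threshold exceeds $m$ and is nonincreasing. Otherwise $\ell_n \leq m$ from some time $j \geq a$ on. Then \eqref{eq: balance}, applied along the subsequence, gives $q_n(m) > \alpha$ from some later time on, and from that time on the threshold is nondecreasing. In both cases the bounded integer sequence $l_j$ is eventually monotone, so it equals some $\ell_\eq$ for all $j$ beyond an integer $t_\eq$. We take $t_\eq$ large enough that $\ell_n$ is monotone from then on. Then $\ell_n = \ell_\eq$ from time $t_\eq$ on.

	Fix $T \geq t_\eq + 1$. Lemma \ref{lem: policy} and \eqref{eq: lower} with $k = \ell_\eq + 1$ give $\ell_\eq + 1 \geq \lambda(1 - \e^{t_\eq - T})$. The arrivals in $(T - 1, T]$ do not lower the threshold, so they find $q_n(\ell_\eq) > \alpha$, and \eqref{eq: upper} gives $\alpha\ell_\eq \leq \max\{u(T - 1), u(T)\}$. Letting $T \to \infty$ proves both bounds.
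\end{proof}

\begin{appendices}

\section{Proofs of auxiliary results}
\label{app: proofs}

\begin{proof}[Proof of Lemma \ref{lem: lln}]
	Let $N$ count either the upward or the downward jumps of $x_n$, and let $\Lambda$ be the time integral of the corresponding intensity. For real $\theta$, the process $\exp\{\theta N - (\e^\theta - 1)\Lambda\}$ is a nonnegative local martingale that starts at one. By the maximal inequality, it ever exceeds $\e^{\sqrt{n}}$ with probability at most $\e^{-\sqrt{n}}$. Take $\theta = \pm n^{-1/4}$ and use $\e^\theta - 1 \leq \theta + \theta^2$. By the Borel--Cantelli lemma, which needs no assumption on the joint law of the systems, almost surely for all large $n$,
	\begin{equation}
		\label{eq: concentration}
		|N(t) - \Lambda(t)| \leq n^{-1/4}\left[n + \Lambda(t)\right] \quad \text{for all } t \geq 0.
	\end{equation}

	For upward jumps $\Lambda(T) \leq n\lambda T$, so there are $O(n)$ of them in $[0, T]$. Since $x_n \geq 0$ and $x_n(0)$ is bounded, there are also $O(n)$ downward jumps, and \eqref{eq: concentration} gives $\Lambda(T) = O(n)$ for these too. Using \eqref{eq: concentration} again,
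	\[
		M_n(t) \defeq x_n(t) - x_n(0) - \int_0^t \left[b_n(r) - d_n(r)\right]dr = o(1).
	\]
	By the product rule for $\e^{\mu t}x_n(t)$, the error term in the lemma is $\int_{(s, t]} \e^{-\mu(t - r)}dM_n(r)$. Integration by parts bounds its absolute value by $2\sup_{r \leq t} |M_n(r)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: endpoint}]
	If $\lambda > 1$ and $u(0) > 0$, then $w_0 > 0$, so $t_* < \tb$ and Theorem \ref{the: main} applies. Suppose then that $\lambda < 1$ and that (ii) fails. In this case $m = 0$ and $\tb = s_0$.

	If $u(0) \leq \alpha$ or $q_0(2) = 0$, then \eqref{eq: initial} and the failure of (ii) force $\ell_0 = 0$ and $u(0) < 1$. Lemma \ref{lem: policy} with $K = 1$ shows that $\ell_n = 0$ from time zero on.

	Otherwise $s_0 > 0$ and $q_0(2) > 0$. For $x_n = q_n(2)$ we have $d_n \leq 2x_n$, so Lemma \ref{lem: lln} with $\mu = 2$ gives $q_n(t, 2) \geq q_0(2)\e^{-2t} - o(1)$. By \eqref{eq: upper},
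	\[
		q_n(t, 1) = w_n(t, 2) - q_n(t, 2) \leq u(t) - q_0(2)\e^{-2t} + o(1).
	\]
	The continuous function $u(t) - q_0(2)\e^{-2t}$ is strictly below $\alpha$ on $[s_0, \infty)$, hence on $[a', \infty)$ for some $a' \in [0, s_0)$. Now \eqref{eq: descent} with $a = s_0$ shows that $\ell_n = 0$ from time $\tb$ on.
\end{proof}

\end{appendices}

\end{document}
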